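\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[Weighted mean losses or gains]{A short proof of the functional weak law for weighted mean losses or gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60F17; Secondary 62G30, 62P20}
\keywords{Empirical process, time-dependent data, $L$-statistics, bracketing, poverty index}

\begin{abstract}
Weighted mean loss or gain (WMLG) statistics include the usual poverty indices. Lo, Sall and Mergane stated a functional central limit theorem for these statistics when the data depend on time. We give a short proof. An exchange of a sum and an integral makes the statistic a smooth function of the empirical distribution function, and a count of brackets gives the convergence of the time-dependent empirical process. The original statement omits one hypothesis of the representation theorem on which it rests, and we show that it is false without that hypothesis. Once the hypothesis is restored, five others can be dropped, including all three tightness conditions. We also correct the covariance and treat the Kakwani and Shorrocks--Thon statistics.
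\end{abstract}

\maketitle

\section{Introduction and motivation}

An income survey should tell how many households live below the poverty line, and how far below it they are. A medical survey of a vitamin deficiency raises the same two questions. A WMLG statistic answers both with one number: each individual below a threshold is charged a cost, and the costs are averaged with weights that depend on the ranks. When the same individuals are followed over time, this number becomes a process, and confidence bands require a weak law for the uniform norm.

Let $Y_1,Y_2,\dots$ be independent copies of a nonnegative process $Y$ with continuous paths on $[0,T]$. At time $t$, let $G_t$ be the distribution function of $Y(t)$. Let $G_{t,n}$ be the empirical distribution function and $Y_{1,n}(t)\le\dots\le Y_{n,n}(t)$ the order statistics of the first $n$ copies. The threshold satisfies $0<Z_1\le Z(t)\le Z_2<\infty$, and $Q_n(t)=nG_{t,n}(Z(t))$. The statistic is
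\begin{equation}\label{Jn}
J_n(t)=\frac{A_n(t)}{nB(Q_n(t))}\sum_{j=1}^{Q_n(t)}w_{j,n}(t)\,
d\Big(\frac{Z(t)-Y_{j,n}(t)}{Z(t)}\Big),
\end{equation}
where
\begin{gather*}
A_n(t)=A(Q_n(t),n,Z(t)),\qquad B(q)=w(1)+\dots+w(q),\\
w_{j,n}(t)=w(\mu_1n+\mu_2Q_n(t)-\mu_3j+\mu_4).
\end{gather*}
Here $A$, $w$, $d$ are given functions, the $\mu_i$ are constants, and $J_n(t)=0$ if $Q_n(t)=0$.

The main result of Lo, Sall and Mergane \cite[Theorem 2]{LSM} is the convergence of $\sqrt n(J_n-J)$ in $\ell^\infty([0,T])$ to a Gaussian process, for an explicit centering $J$. Their proof starts from a theorem of Lo and Sall \cite{LS}, which splits the statistic into an empirical process and a residual process of ranks. It takes the moments of the residual process from \cite{Lo}. It then obtains the finite-dimensional limits through the Bahadur--Kiefer approximation and an almost sure construction. The recent account \cite{LKD} keeps this decomposition and works with finite-dimensional laws.

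The proof below needs no residual process and no quantile process. Its two ideas have earlier sources. Linearizing an $L$-statistic in the distribution function, after an integration by parts, is the method of Boos \cite{Boos}; for fixed-time linearizations of poverty indices see \cite{BD,Dav}. Controlling a time-dependent empirical process through the oscillations of the probability transform is the method of Kuelbs, Kurtz and Zinn \cite{KKZ}. We do not need their general theorem, because an elementary count of brackets is enough here.

\emph{The theorem of \cite{LSM} cannot be proved exactly as printed, because in that form it is false.} The theorem of Lo and Sall has a hypothesis, labelled (HP7) in \cite{LS} and recalled in Section \ref{results}, which is missing where \cite{LSM} quotes it. The Appendix gives a counterexample to the statement without it. We prove the theorem with (HP7) restored, and we do not use the hypotheses (HR2), (HL2), (HT1), (HT2) and (HT3) of \cite{LSM}. The convergence of finite-dimensional laws is proved without (HP7).

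We keep the labels of \cite{LSM} for the hypotheses that remain. Stars refer to outer probability, as in \cite{VW}. Put
\begin{gather*}
p(t)=G_t(Z(t)),\qquad p_n(t)=Q_n(t)/n,\\
e_t(y)=1_{(y\le Z(t))},\qquad \gamma_t(y)=d(1-y/Z(t))\,e_t(y).
\end{gather*}
The shape conditions involve two functions $c$ and $\pi$ of two variables, and a normalization $h_n(t)=h(n,Q_n(t))$.

\begin{itemize}
\item[(HS1)] $\displaystyle\sup_t\max_{j\le Q_n(t)}\Big|\frac{A_n(t)w_{j,n}(t)}{h_n(t)}-c(p_n(t),j/n)\Big|=o_P^*(n^{-1/2})$.
\item[(HS2)] $\displaystyle\sup_t\max_{j\le Q_n(t)}\Big|\frac{w(j)}{h_n(t)}-\frac1n\pi(p_n(t),j/n)\Big|=o_P^*(n^{-3/2})$.
\item[(HS3)] Condition (HS1) holds with $h_n(t)=B(Q_n(t))$.
\end{itemize}

To treat $c$ and $\pi$ together, we let $a$ denote either of them, and we set $f_{c,t}=\gamma_t$, $f_{\pi,t}=e_t$ and
\[
H_a(t)=\int a(p(t),G_t(y))\,f_{a,t}(y)\,\dd G_t(y).
\]
The regularity conditions are as follows, with $\beta$ and $\xi$ as in (HL1) below.

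\begin{itemize}
\item[(HR1)] The partial derivatives $\partial_1a$ and $\partial_2a$ are uniformly continuous on $(\beta,\xi)\times(0,1)$. Thus $a$ extends to a $C^1$ function on $[\beta,\xi]\times[0,1]$.
\item[(HR3)] $\inf_tH_\pi(t)>0$.
\end{itemize}

The centering is $J(t)=H_c(t)/H_\pi(t)$. Under (HS3), we put $H_\pi=1$ and delete every other term that involves $\pi$.

\section{Our results}\label{results}

Throughout this section we assume either (HS1)--(HS2) or (HS3), together with (HR1), (HR3) and the following conditions.

\begin{itemize}
\item[(HL1)] $0<\beta<\inf_tG_t(Z_1)$ and $\sup_tG_t(Z_2)<\xi<1$.
\item[(HL3)] Each $G_t$ is continuous.
\item[(HL4)] On $[0,1]$, the function $d$ is differentiable, $0\le d\le1$ and $|d'|\le M$.
\end{itemize}

Our (HR3) and (HL3) are parts of the conditions with the same names in \cite{LSM}. With $p=p(t)$, define
\[
K_a(t)=\int\partial_1a(p,G_t)\,f_{a,t}\,\dd G_t,\qquad
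K(t)=\frac{K_c(t)-J(t)K_\pi(t)}{H_\pi(t)},
\]
and
\begin{equation}\label{gnu}
\begin{split}
g_t&=\frac{c(p,G_t)\,\gamma_t-J(t)\,\pi(p,G_t)\,e_t}{H_\pi(t)}+K(t)\,e_t,\\
\nu_t&=\frac{\partial_2c(p,G_t)\,\gamma_t-J(t)\,\partial_2\pi(p,G_t)\,e_t}{H_\pi(t)},
\qquad \psi_t(y)=\int_{x\ge y}\nu_t(x)\,\dd G_t(x).
\end{split}
\end{equation}
These functions are bounded uniformly in $t$. Let $W(t)=g_t(Y(t))$, $V(t)=\psi_t(Y(t))$ and $X=W+V$, and let $X_j$ be the copy of $X$ built from $Y_j$. Finally, put
\[
\alpha_n(t,y)=\sqrt n\,\{G_{t,n}(y)-G_t(y)\},\qquad
L_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\{X_j(t)-\E X(t)\}.
\]

We first represent the statistic as a linear function of $\alpha_n$.

\begin{theorem}\label{rep}
There are signed measures $\Lambda_t$ on $[0,\infty)$, with total variation bounded in $t$, such that
\begin{equation}\label{lin}
L_n(t)=\int\alpha_n(t,y)\,\Lambda_t(\dd y),\qquad 0\le t\le T.
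\end{equation}
Let $S\subset[0,T]$, and suppose that $D_n=\sup_{t\in S}\sup_y|G_{t,n}(y)-G_t(y)|$ is $O_P^*(n^{-1/2})$. Then
\begin{equation}\label{R}
\sup_{t\in S}\big|\sqrt n\,(J_n(t)-J(t))-L_n(t)\big|=o_P^*(1).
\end{equation}
\end{theorem}

\begin{proof}
We drop $t$ from the notation. Each cost is the tail of a signed measure carried by $[0,Z]$. Namely, $f_a(y)=\lambda_a([y,\infty))$ for $y\ge0$, where
\[
\lambda_c(\dd y)=d(0)\,\delta_Z(\dd y)+Z^{-1}d'(1-y/Z)\,1_{[0,Z]}(y)\,\dd y,
\qquad \lambda_\pi=\delta_Z .
\]
Both measures have total variation at most $1+M$. Define
\[
\Lambda=K\delta_Z+H_\pi^{-1}\{c(p,G)\,\lambda_c-J\,\pi(p,G)\,\lambda_\pi\}.
\]
Its total variation is bounded in $t$ by (HR1) and (HR3). Since $G$ is continuous, we have $a(p,G(v))=a(p,G(y))+\int_y^v\partial_2a(p,G)\,\dd G$ for $v\ge y$. Fubini's theorem gives
\[
\int_{[y,\infty)}a(p,G)\,\dd\lambda_a=a(p,G(y))f_a(y)+\int_y^\infty\partial_2a(p,G)\,f_a\,\dd G .
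\]
Hence $\Lambda([y,\infty))=g(y)+\psi(y)$. So $X_j=\int1_{(Y_j\le y)}\Lambda(\dd y)$, which proves \eqref{lin}.

We turn to \eqref{R}; all error terms will be uniform in $t\in S$. By (HL1), we may work on the event that $p_n\in(\beta,\xi)$ for all $t\in S$. Put
\[
H_{a,n}=\frac1n\sum_{j=1}^{Q_n}a(p_n,j/n)\,f_a(Y_{j,n}),\qquad
\Phi_a(x,v)=\int_0^va(x,u)\,\dd u .
\]
Write $f_a(Y_{j,n})=\int1_{(j\le nG_n(y))}\lambda_a(\dd y)$ and exchange the sum and the integral. The inner sum is then a Riemann sum of a Lipschitz function, so
\begin{equation}\label{key}
H_{a,n}=\int\Phi_a(p_n,G_n(y))\,\lambda_a(\dd y)+O(1/n).
\end{equation}
The same exchange in the definitions of $H_a$ and $K_a$ gives
\[
H_a=\int\Phi_a(p,G)\,\dd\lambda_a,\qquad K_a=\int\partial_1\Phi_a(p,G)\,\dd\lambda_a .
\]
The gradient of $\Phi_a$ is uniformly continuous on $[\beta,\xi]\times[0,1]$, and $\partial_2\Phi_a=a$. Both arguments of $\Phi_a$ in \eqref{key} are within $D_n$ of $(p,G(y))$. The first-order Taylor error is therefore $o(D_n)$, uniformly in $t$ and $y$, and
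\begin{equation}\label{taylor}
\sqrt n\,(H_{a,n}-H_a)=K_a\,\alpha_n(Z)+\int a(p,G)\,\alpha_n\,\dd\lambda_a+o_P^*(1).
\end{equation}
In particular, $H_{a,n}-H_a=O_P^*(n^{-1/2})$.

Dividing the numerator and the denominator of \eqref{Jn} by $h_n$, we get from (HS1)--(HS2)
\[
J_n=\frac{H_{c,n}+o_P^*(n^{-1/2})}{H_{\pi,n}+o_P^*(n^{-1/2})}.
\]
Under (HS3) the denominator is exactly $1$. By (HR3),
\[
J_n-J=H_\pi^{-1}\{(H_{c,n}-H_c)-J(H_{\pi,n}-H_\pi)\}+o_P^*(n^{-1/2}).
\]
Inserting \eqref{taylor} gives $\sqrt n(J_n-J)=\int\alpha_n\,\dd\Lambda+o_P^*(1)$.
\end{proof}

It remains to control $\alpha_n$. The variables $U(t)=G_t(Y(t))$ are uniform on $[0,1]$, and the hypothesis of Lo and Sall is the following.

\begin{itemize}
\item[(HP7)] There are $K_0,r,\delta>0$ such that $|\frac13-\E\,U(t)U(s)|\le K_0|t-s|^{1+r}$ whenever $|t-s|\le\delta$.
\end{itemize}

Since $\E U(t)^2=1/3$, this says that $\E|U(t)-U(s)|^2\le2K_0|t-s|^{1+r}$.

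We use two textbook facts about a class of measurable functions \cite[Theorems 19.4 and 19.5]{V}. A bracket $[\ell,u]$ is the set of functions $f$ with $\ell\le f\le u$, and its size is the norm of $u-\ell$. If finitely many brackets of any given $L_1$-size cover the class, then the class is Glivenko--Cantelli. If $N(\varepsilon)$ brackets of $L_2$-size $\varepsilon$ cover it and $\int_0^1\sqrt{\log N(\varepsilon)}\,\dd\varepsilon<\infty$, then it is Donsker (Ossiander's theorem).

\begin{lemma}\label{br}
We have $\sup_{t,y}|G_{t,n}(y)-G_t(y)|\to0$ outer almost surely. Under (HP7), $\alpha_n$ converges weakly in $\ell^\infty([0,T]\times[0,\infty))$ to a tight limit.
\end{lemma}

\begin{proof}
If $(t_k,y_k)\to(t,y)$, then $1_{(Y(t_k)\le y_k)}\to1_{(Y(t)\le y)}$ outside the null event $\{Y(t)=y\}$. So $G_t(y)$ is jointly continuous, and $U$ has continuous paths.

Fix $\varepsilon\in(0,1)$ and cut $[0,T]$ into intervals $I=[s,s+h]$ of equal length. Put $O_I=\sup_{t\in I}|U(t)-U(s)|$. If $t\in I$ and $k\varepsilon\le G_t(y)\le(k+1)\varepsilon$, with $k$ an integer, then
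\[
1_{(U(s)+O_I<k\varepsilon)}\le1_{(Y(t)\le y)}\le1_{(U(s)-O_I\le(k+1)\varepsilon)} .
\]
Because $U(s)$ is uniform, the two outer indicators differ with probability at most
\begin{equation}\label{size}
3\varepsilon+\Prob(O_I>\varepsilon).
\end{equation}
There are $O(h^{-1}\varepsilon^{-1})$ such brackets. Since the paths of $U$ are uniformly continuous, \eqref{size} is at most $4\varepsilon$ for all $I$ when $h$ is small. This proves the first claim.

Now assume (HP7) and $h\le\delta$. We use Kolmogorov's dyadic estimate. Let $M_i$ be the largest absolute increment of $U$ over the $2^i$ dyadic subintervals of $I$ of length $2^{-i}h$. Then $O_I\le\sum_{i\ge0}M_i$ and $\E M_i^2\le2^i\cdot2K_0(2^{-i}h)^{1+r}$. By Minkowski's inequality,
\begin{equation}\label{dyadic}
\E O_I^2\le Ch^{1+r}.
\end{equation}
Take $h$ of order $\varepsilon^3$. By Chebyshev's inequality, \eqref{size} is $O(\varepsilon)$. Thus $O(\varepsilon^{-4})$ brackets of $L_2$-size $O(\sqrt\varepsilon)$ cover the class, and the entropy integral is finite.
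\end{proof}

Here is the main result. We write $G_{t,s}$ for the joint distribution function of $(Y(t),Y(s))$, and we put $\eta(t)=\int g_t\,\dd G_t$ and $m(t)=\int G_t\nu_t\,\dd G_t$.

\begin{theorem}\label{main}
\textup{(a)} The finite-dimensional laws of $\{\sqrt n(J_n(t)-J(t)),\,0\le t\le T\}$ converge to those of a centered Gaussian process $\mathbb G$ with covariance
\[
\Gamma(t,s)=\operatorname{Cov}(X(t),X(s))=\Gamma_1(t,s)+\Gamma_2(t,s)+\kappa(t,s)+\kappa(s,t),
\]
where
\begin{align*}
\Gamma_1(t,s)&=\int g_t(u)g_s(v)\,\dd G_{t,s}(u,v)-\eta(t)\eta(s),\\
\Gamma_2(t,s)&=\int\psi_t(u)\psi_s(v)\,\dd G_{t,s}(u,v)-m(t)m(s),\\
\kappa(t,s)&=\int g_t(u)\psi_s(v)\,\dd G_{t,s}(u,v)-\eta(t)m(s).
\end{align*}
\textup{(b)} Under (HP7), the process converges weakly in $\ell^\infty([0,T])$ to a tight version of $\mathbb G$.
\end{theorem}

\begin{proof}
(a) For a finite set $S$, the classical Kolmogorov--Smirnov theorem gives $D_n=O_P(n^{-1/2})$. Apply \eqref{R} and the multivariate central limit theorem to $L_n$. To expand the covariance, use $X=W+V$, $\E W(t)=\eta(t)$ and, by Fubini's theorem, $\E V(t)=m(t)$.

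(b) By Lemma \ref{br}, $D_n=O_P^*(n^{-1/2})$ for $S=[0,T]$. By \eqref{R}, it is enough to treat $L_n$. The bounded functions $f(t,y)$ that are Borel in $y$ form a closed subspace of $\ell^\infty([0,T]\times[0,\infty))$. It contains every $\alpha_n$, and hence their weak limit. On this subspace,
\[
f\longmapsto\Big(\int f(t,y)\,\Lambda_t(\dd y)\Big)_{0\le t\le T}
\]
is a bounded linear map into $\ell^\infty([0,T])$, and by \eqref{lin} it sends $\alpha_n$ to $L_n$. By the continuous mapping theorem, $L_n$ converges to a tight limit. Part (a) identifies this limit.
\end{proof}

\begin{remark}
The formulas above correct those of \cite{LSM} in three places. The term $K(t)e_t$ in \eqref{gnu} is placed as in \cite[Theorem 1]{LS}, and it is kept under (HS3). The term $\Gamma_2$ occurs only once. The term $\kappa$ is centered. To see that the centering is needed, take $c(x,y)=2(1-y)$ under (HS3), with $d=1$ and $p=1/2$. Then $X(t)=e_t(Y(t))$ has variance $1/4$, while $\eta=3/4$ and $m=-1/4$. An uncentered $\kappa$ would give the variance $-1/8$.
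\end{remark}

\begin{remark}
In place of (HP7), it is enough to have $\E|U(t)-U(s)|^q\le K_0|t-s|^{1+r}$ for some $q\ge1$. Lemma \ref{br} is proved in the same way, with $h$ of order $\varepsilon^{q+1}$. The choice $q=4$ covers the exponential of a stationary Ornstein--Uhlenbeck process.
\end{remark}

\section{Special cases}

For the two families below, the shape and regularity conditions hold automatically. So Theorem \ref{main}(b) applies under (HL1), (HL3), (HL4) and (HP7), with no smoothness of $Z$.

\subsection{The Kakwani case}
For $k\ge1$, take $A=Q_n$, $w(j)=j^k$ and $w_{j,n}=(Q_n-j+1)^k$. Sen's index is the case $k=1$. Put $h_n=Q_nn^k$ and $\pi(x,y)=y^k/x$. Put $c(x,y)=(x-y)_+^k$ if $k>1$, and $c(x,y)=x-y$ if $k=1$. The error in (HS1) is at most $k/n$, the error in (HS2) is zero, and (HR1) is clear. Moreover $H_\pi=p^k/(k+1)\ge\beta^k/(k+1)$, and
\[
J(t)=(k+1)\int(1-G_t/p(t))^k\,\gamma_t\,\dd G_t .
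\]

\subsection{The Shorrocks--Thon case}
Here the coefficient of the $j$-th cost in \eqref{Jn} is $(2n-2j+1)/n^2$ or $2(n-j+1)/\{n(n+1)\}$. In both cases (HS3) holds with $c(x,y)=2(1-y)$ and an error $O(1/n)$. Then
\[
J(t)=2\int(1-G_t)\gamma_t\,\dd G_t,\qquad g_t=2(1-G_t)\gamma_t,\qquad\nu_t=-2\gamma_t .
\]

\begin{remark}
Restoring (HP7) loses none of the results of \cite{LSM} on these two families. Those results assume a condition (H2), which includes
\[
\Prob(Y(s)\le u<Y(t))\le C|t-s|^{1+r}\quad\text{for all }s,t\text{ and }u\ge0.
\]
Cutting the interval between $s$ and $t$ into $N$ equal parts improves the bound by a factor $N^{-r}$. So the probability is zero, $Y(s)=Y(t)$ almost surely, and (HP7) holds trivially.
\end{remark}

\section{Estimation of the variation of a WMLG statistic}

Assume the hypotheses of Theorem \ref{main}(b). By the continuous mapping theorem, the error made in estimating $J(s)-J(t)$ by $J_n(s)-J_n(t)$, multiplied by $\sqrt n$, converges in $\ell^\infty([0,T]^2)$ to $\mathbb G(s)-\mathbb G(t)$. For the relative variation, suppose that $\inf_tJ(t)>0$ and write
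\[
\frac{J_n(s)}{J_n(t)}-\frac{J(s)}{J(t)}
=\frac1{J_n(t)}\Big\{J_n(s)-J(s)-\frac{J(s)}{J(t)}\,(J_n(t)-J(t))\Big\}.
\]
Multiplied by $\sqrt n$, this converges in the same space to $\mathbb G(s)/J(t)-J(s)\mathbb G(t)/J(t)^2$. For fixed $t$ and $s$, both limits already follow from Theorem \ref{main}(a).

\section{Conclusion}

Identity \eqref{key} reduces the weak law of a time-dependent WMLG statistic to that of the empirical process $\alpha_n$. A single condition on the ranks $G_t(Y(t))$ then gives uniform convergence for all the admissible weights, costs and thresholds. The Appendix shows that the tightness conditions of \cite{LSM} control the linear term but not the remainder.

\begin{thebibliography}{99}

\bibitem{BD} G. F. Barrett and S. G. Donald, Statistical inference with generalized Gini indices of inequality, poverty, and welfare, \emph{J. Bus. Econom. Statist.} 27 (2009), 1--17.

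\bibitem{Boos} D. D. Boos, A differential for $L$-statistics, \emph{Ann. Statist.} 7 (1979), 955--959.

\bibitem{Dav} R. Davidson, Reliable inference for the Gini index, \emph{J. Econometrics} 150 (2009), 30--40.

\bibitem{Hahn} M. G. Hahn, A note on the central limit theorem for square-integrable processes, \emph{Proc. Amer. Math. Soc.} 64 (1977), 331--334.

\bibitem{KKZ} J. Kuelbs, T. Kurtz and J. Zinn, A CLT for empirical processes involving time-dependent data, \emph{Ann. Probab.} 41 (2013), 785--816.

\bibitem{Lo} G. S. Lo, A simple note on some empirical stochastic process as a tool in uniform L-statistics weak laws, arXiv:1405.5577.

\bibitem{LKD} G. S. Lo, T. A. Kpanzou and G. B. O. Da, General asymptotic representations of indexes based on the functional empirical process and the residual functional empirical process and applications, arXiv:2508.04905.

\bibitem{LS} G. S. Lo and S. T. Sall, Asymptotic representation theorems for poverty indices, arXiv:1405.5578.

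\bibitem{LSM} G. S. Lo, S. T. Sall and P. D. Mergane, Functional weak laws for the weighted mean losses or gains and applications, arXiv:1306.5431.

\bibitem{V} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

\end{thebibliography}

\section{Appendix}

Nothing in this Appendix is used in the proof of Theorem \ref{main}. We examine the statement as printed in \cite{LSM}. It does not assume (HP7). Besides the standing hypotheses of Section \ref{results}, it assumes the following.

\begin{itemize}
\item $H_c$ and $H_\pi$ are bounded away from $0$ and $\infty$, and the $G_t$ are strictly increasing and uniformly continuous.
\item (HR2): $\partial_2c$ and $\partial_2\pi$ are monotone in the second variable.
\item (HL2): $\sup_t|p_n(t)-p(t)|\to0$ outer almost surely.
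\item (HT1), (HT2), (HT3): for some $r\in(0,1/2)$, each of
\[
\E|W(t)-W(s)|^2,\qquad|\eta(t)-\eta(s)|^2,\qquad|\Xi(t,s)|
\]
is at most $C|t-s|^{1+r}$, where
\[
\Xi(t,s)=2\,\E\{V(t)^2-V(t)V(s)\}+m(t)m(s)-m(t)^2 .
\]
\end{itemize}

The text of \cite{LSM} also mentions a density for $W(t)$. This requirement must be discarded, since $W(t)=0$ on the event $\{Y(t)>Z(t)\}$, which has positive probability.

\begin{proposition}
There is a WMLG statistic that satisfies all the conditions just listed, and all of (HS1)--(HS3), for which $\sup_t\sqrt n\,|J_n(t)-J(t)|\to\infty$ in probability.
\end{proposition}

\begin{proof}
Let $T=1$ and $Z(t)=1$. Let $\Theta$ have density $\frac12$ on $[0,\frac32]$ and $\frac12e^{3-2y}$ for $y>\frac32$. Let $\chi_1,\chi_2,\dots$ be independent symmetric signs, independent of $\Theta$, and put
\[
\tau_k=\frac1{2+\log\log(k+2)} .
\]
Define a continuous process $\sigma$ by $\sigma(0)=0$, $\sigma(1/k)=\tau_k\chi_k$ and linear interpolation. Then $|\sigma|\le\frac12$. Set
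\[
Y(t)=\Theta+\sigma(t)\,b(\Theta),\qquad b(y)=(\tfrac12-|y-1|)_+ .
\]
The map $y\mapsto y+\sigma(t)b(y)$ has slopes in $[\frac12,\frac32]$ and is the identity outside $(\frac12,\frac32)$. So $G_t$ has a positive density on $(0,\infty)$, bounded by $1$, and $G_t(y)$ is uniformly continuous in $(t,y)$. Given $\Theta\in[\frac12,\frac32]$, the variable $Y(t)-1$ is symmetric, so $p(t)=\frac12$. Condition (HL1) holds with $Z_1=\frac12$, $Z_2=\frac32$, $\beta=\frac15$ and $\xi=\frac45$. Condition (HL2) holds by the first part of Lemma \ref{br}.

Take $w=1$, $A=Q_n\{1+(p_n-\frac12)^2\}$ and $d(v)=(v-\frac12)_+^2$. Conditions (HS1)--(HS3) hold with no error for
\[
h_n=Q_n,\qquad c(x,y)=1+(x-\tfrac12)^2,\qquad\pi(x,y)=1/x,
\]
and (HR1), (HR2), (HL4) are clear. The cost is $\gamma(y)=(\frac12-y)_+^2$, so $\gamma(Y(t))=\gamma(\Theta)$ for all $t$. Hence $H_\pi=1$ and $J=H_c=\frac1{48}$. Both \eqref{gnu} and the formulas printed in \cite{LSM} for the case (HS3) give $g_t=\gamma$ and $\nu_t=0$. Thus $W$ is constant in time, $V=0$, and (HT1)--(HT3) hold. Moreover,
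\begin{equation}\label{ex}
J_n(t)=\{1+(p_n(t)-\tfrac12)^2\}\,\bar\gamma_n,\qquad
\bar\gamma_n=\frac1n\sum_{j=1}^n\gamma(\Theta_j)=J+O_P(n^{-1/2}).
\end{equation}

We now use a standard shattering argument. With probability $1-(1-2^{-n})^{4^n}\to1$, there is a $k\le4^n$ for which the $k$-th signs of all $n$ individuals equal $+1$. Put $\tau=\tau_{4^n}$, so that $\tau\le\tau_k$ and $\tau\sim1/\log n$. Since $b\ge\frac14$ on $[1-\tau/4,1]$, every individual with $\Theta_j>1-\tau/4$ has $Y_j(1/k)>1$. Therefore
\[
p_n(1/k)\le\frac1n\sum_{j=1}^n1_{(\Theta_j\le1-\tau/4)}=\frac12-\frac\tau8+O_P(n^{-1/2}).
\]
By \eqref{ex}, $\sup_t(J_n(t)-J)$ exceeds a positive multiple of $(\log n)^{-2}$ with probability tending to one.
\end{proof}

The printed tightness conditions do control the linear term. As usual with conditions on increments, we take the processes to be separable.

\begin{proposition}
Assume the standing hypotheses of Section \ref{results}, (HT1) and (HT3), with $W$ and $V$ separable. Then $L_n$ converges weakly in $C([0,T])$ to $\mathbb G$. The conclusion of Theorem \ref{main}(b) holds if and only if \eqref{R} holds with $S=[0,T]$.
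\end{proposition}

\begin{proof}
By Jensen's inequality,
\begin{align*}
\Xi(t,s)+\Xi(s,t)&=2\,\E|V(t)-V(s)|^2-|m(t)-m(s)|^2\\
&\ge\E|V(t)-V(s)|^2 .
\end{align*}
So $W$ and $V$ satisfy Kolmogorov's criterion and have continuous paths. Also $\E|L_n(t)-L_n(s)|^2\le C|t-s|^{1+r}$ for all $n$. The argument that gave \eqref{dyadic}, applied to $L_n$ on $O(1/h)$ intervals of length $h$, yields
\[
\E\sup_{|t-s|\le h}|L_n(t)-L_n(s)|^2\le Ch^r .
\]
With the multivariate central limit theorem, this proves the convergence of $L_n$; compare \cite{Hahn}. The ``if'' part follows.

Conversely, suppose that $\sqrt n(J_n-J)$ converges to $\mathbb G$, which has continuous paths. Then $\sqrt n(J_n-J)-L_n$ is asymptotically equicontinuous. By Theorem \ref{rep}, it tends to zero in probability at each fixed time. Hence it tends to zero uniformly.
\end{proof}

\end{document}
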